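# A Short Proof of Pontryagin's Principles for Semilinear Parabolic Problems with Unbounded Controls.

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the three pointwise Pontryagin principles of Raymond and Zidani for semilinear parabolic equations with a nonlinear boundary condition. As in their work, the domain and the operator are smooth, there are no state constraints, and the distributed, boundary and initial controls belong to $L^q$ ($q>N/2+1$), $L^r$ ($r>N+1$) and $L^\infty$. The proof uses a maximum norm estimate for the linear Neumann problem, which we prove, and one contraction argument, which serves for both the state and the adjoint state. The derivatives of the nonlinearities must satisfy growth conditions, but need not be bounded from below by a constant.

**Keywords.** Pontryagin's principle, semilinear parabolic equations, boundary control, unbounded controls, contraction principle.

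## 1 Introduction.

This paper is concerned with Theorem 2.1 of Raymond and Zidani [9], which gives pointwise minimum conditions for a distributed, a boundary and an initial control acting on a semilinear parabolic equation. We prove that theorem in full, under slightly weaker assumptions.

Most of [9] is devoted to solving the state equation for every control. This takes fractional powers of semigroup generators, a comparison principle for weak solutions, estimates uniform in an unbounded Robin coefficient, and a double approximation combined with a monotonicity argument. None of these is needed for the optimality conditions. The optimal state is given, and it only has to be compared with the states of controls modified on a small set. Our proof has three steps.

1. We estimate the solution of the Neumann problem *without lower order terms* (Proposition 3.1).
2. We treat all lower order terms, bounded or not, by a contraction in a weighted maximum norm (Proposition 3.2). Applied forward in time to truncated nonlinearities, this result produces the perturbed states. Applied backward, it produces the adjoint states and their convergence.
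3. We regard the three controls as one function on a disjoint union, and modify it on a small part of the set where the minimum condition fails. One argument gives the three principles, without Lebesgue points.

The tools have a long history, and our contribution is the way they are combined. The increment formula with an intermediate adjoint state (Proposition 4.1) is that of [9], and has an elliptic antecedent in Bonnans and Casas [2]; we rederive it in a few lines. The level set method in Proposition 3.1 is due to De Giorgi and Stampacchia [10], [6]. Nittka [7] proves more general estimates for the Neumann problem, and also deduces continuity by approximation. Weighted norms in fixed point arguments go back to Bielecki [1].

Integral formulations of parabolic control problems are used by Tröltzsch [13] and by Fattorini and Murphy [5], who work with local solutions. Sumin [11], [12] studies optimality conditions and the persistence of global solvability through Volterra operator equations, and our second step is in that spirit. Perturbations on arbitrary small measurable sets appear, for a linear elliptic equation, in Wachsmuth [14]. Problems with state constraints, which we do not consider, are treated with more elaborate perturbations in [3], [8].

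We borrow only the three classical facts on linear equations and function spaces stated in Section 3.1. No result of [9] is used.

## 2 Setting of the problem. Main result.

Let $\Omega\subset\mathbb R^N$, $N\ge2$, be a bounded open set with boundary $\Gamma$ of class $C^{2,\beta}$, $0<\beta<1$. We fix $T>0$ and finite exponents
$$q>N/2+1,\qquad r>N+1 .$$
The operator $Ay=-\sum_{i,j}D_i(a_{ij}(x)D_jy)$ has coefficients $a_{ij}=a_{ji}\in C^{1,\beta}(\overline\Omega)$, and the eigenvalues of $(a_{ij}(x))$ are bounded from below by $m_0>0$. Its conormal derivative is written $\partial/\partial n_A$.

### 2.1 Notation.

We put $Q=\Omega\times]0,T[$ and $\Sigma=\Gamma\times]0,T[$. The norm of $L^\sigma(E)$ is $\|\cdot\|_{\sigma,E}$, and $\|\cdot\|_\infty$ stands for $\|\cdot\|_{\infty,Q}$. We use the space
$$W(0,T)=\{y\in L^2(0,T;H^1(\Omega))\mid y'\in L^2(0,T;H^1(\Omega)')\}$$
and the Banach spaces of bounded continuous functions
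$$Y=C_b(\overline\Omega\times]0,T]),\qquad Y^*=C_b(\overline\Omega\times[0,T[).$$
(The star refers to time reversal, not to a dual space.) The letter $C$ denotes constants depending only on $\Omega,A,T,q,r$.

### 2.2 The control problem.

The state equation is
$$\frac{\partial y}{\partial t}+Ay+f(x,t,y,u)=0\ \text{ in }Q,\qquad \frac{\partial y}{\partial n_A}+g(s,t,y,v)=0\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega, \tag{1}$$
and the cost is
$$J(y,u,v,w)=\int_QF(x,t,y,u)\,dxdt+\int_\Sigma G(s,t,y,v)\,dsdt+\int_\Omega\ell(x,y(x,T),w)\,dx .$$
Let $K_U,K_V,K_W$ be nonempty closed subsets of $\mathbb R$. Problem $(P)$ consists in minimizing $J$ over all
$$(y,u,v,w)\in\big(W(0,T)\cap L^\infty(Q)\big)\times L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega)$$
that satisfy (1) in the weak sense, with $u\in K_U$, $v\in K_V$ and $w\in K_W$ almost everywhere. Our assumptions are the following.

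**(A1)** The functions $f,g,F,G,\ell$ are measurable in the space and time variables. For almost every value of these variables, they are continuous in the pair (state, control), and of class $C^1$ in the state for each value of the control.

**(A2)** There are $M_1\in L^q(Q)$, $M_2\in L^r(\Sigma)$, constants $m_1,M_4\ge0$ and a nondecreasing function $\eta:\mathbb R^+\to\mathbb R^+$ such that
$$\begin{aligned}
|f(\cdot,0,u)|&\le M_1+m_1|u|, &\quad |f'_y(\cdot,y,u)|+|F'_y(\cdot,y,u)|&\le(M_1+m_1|u|)\,\eta(|y|),\\
|g(\cdot,0,v)|&\le M_2+m_1|v|, & |g'_y(\cdot,y,v)|+|G'_y(\cdot,y,v)|&\le(M_2+m_1|v|)\,\eta(|y|),\\
&& |\ell'_y(\cdot,y,w)|&\le(M_4+m_1|w|)\,\eta(|y|).
\end{aligned}$$

**(A3)** There are $M_3\in L^1(\Omega)$, $M_5\in L^1(Q)$ and $M_6\in L^1(\Sigma)$ such that
$$|F(\cdot,0,u)|\le M_5+m_1|u|^q,\qquad |G(\cdot,0,v)|\le M_6+m_1|v|^r,\qquad |\ell(\cdot,0,w)|\le M_3(1+|w|).$$

**Remark 2.1.** In [9] the conditions on $f'_y$ and $g'_y$ consist of the same upper bounds together with $f'_y,g'_y\ge C_0$ for some $C_0\in\mathbb R$. The assumptions of [9] imply ours: replace $M_1,M_2,\eta$ by $M_1+1$, $M_2+1$, $2\eta+|C_0|$. Ours also allow, for instance, $f=-y^3-u$ and $g=-e^y-v$. We neither claim nor need that (1) is solvable for every control.

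### 2.3 The minimum principles.

The three Hamiltonians are
$$H_Q=F(x,t,y,u)-pf(x,t,y,u),\qquad H_\Sigma=G(s,t,y,v)-pg(s,t,y,v),\qquad H_\Omega=\ell(x,y,w)+pw .$$

**Theorem 2.1** *Let $\Omega,A,q,r$ be as above, assume* (A1)–(A3), *and let $(\bar y,\bar u,\bar v,\bar w)$ solve $(P)$. Then the adjoint equation*
$$\begin{aligned}
-\frac{\partial p}{\partial t}+Ap+f'_y(x,t,\bar y,\bar u)p&=F'_y(x,t,\bar y,\bar u)&&\text{in }Q,\\
\frac{\partial p}{\partial n_A}+g'_y(s,t,\bar y,\bar v)p&=G'_y(s,t,\bar y,\bar v)&&\text{on }\Sigma,\\
p(T)&=\ell'_y(x,\bar y(T),\bar w)&&\text{in }\Omega
\end{aligned}\tag{2}$$
*has a solution $\bar p\in W(0,T)\cap C_b(\overline\Omega\times[0,T[)$, and*
$$\begin{aligned}
H_Q(x,t,\bar y,\bar u,\bar p)&=\min_{u\in K_U}H_Q(x,t,\bar y,u,\bar p)&&\text{a.e. in }Q,\\
H_\Sigma(s,t,\bar y,\bar v,\bar p)&=\min_{v\in K_V}H_\Sigma(s,t,\bar y,v,\bar p)&&\text{a.e. on }\Sigma,\\
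H_\Omega(x,\bar y(T),\bar w,\bar p(0))&=\min_{w\in K_W}H_\Omega(x,\bar y(T),w,\bar p(0))&&\text{a.e. in }\Omega .
\end{aligned}$$

## 3 Linear and semilinear equations.

### 3.1 The linear Neumann problem.

Consider
$$\frac{\partial y}{\partial t}+Ay=\phi\ \text{ in }Q,\qquad\frac{\partial y}{\partial n_A}=\psi\ \text{ on }\Sigma,\qquad y(0)=w\ \text{ in }\Omega. \tag{3}$$
A weak solution is a function $y\in W(0,T)$ such that $y(0)=w$ and, for almost every $t$ and all $\varphi\in H^1(\Omega)$,
$$\langle y',\varphi\rangle+\sum_{i,j}\int_\Omega a_{ij}D_jyD_i\varphi\,dx=\int_\Omega\phi\varphi\,dx+\int_\Gamma\psi\varphi\,ds .$$
We use the following classical facts.

**(F1)** ([4], Chapter XVIII.) For square integrable $\phi,\psi,w$, problem (3) has exactly one weak solution. The space $W(0,T)$ embeds continuously in $C([0,T];L^2(\Omega))$, and $C^1([0,T];H^1(\Omega))$ is dense in it. By density, for $y,p\in W(0,T)$, $k\in\mathbb R$ and $z=(y-k)^+$,
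$$\int_0^T\big(\langle y',p\rangle+\langle p',y\rangle\big)=\Big[\int_\Omega yp\Big]_0^T,\qquad\int_0^t\langle y',z\rangle=\frac12\Big[\int_\Omega z^2\Big]_0^t .$$

**(F2)** ([6], Chapter II, §3.) Put $\sigma=2(N+2)/N$ and $\tau=2(N+1)/N$. Every $z\in C([0,T];L^2(\Omega))\cap L^2(0,T;H^1(\Omega))$ satisfies
$$\|z\|_{\sigma,Q}+\|z\|_{\tau,\Sigma}\le C\|z\|_V,\qquad\text{where }\ \|z\|_V^2=\max_t\|z(t)\|_{2,\Omega}^2+\|\nabla z\|_{2,Q}^2 .$$

**(F3)** ([6], Chapter IV, Theorem 5.3.) If $\phi$ and $\psi$ are restrictions of functions in $C_c^\infty(\mathbb R^N\times]0,T[)$ and $w\in C_c^\infty(\Omega)$, then the solution of (3) is classical, and in particular continuous on $\overline Q$.

We now form the disjoint unions
$$X=Q\sqcup\Sigma,\qquad Z=Q\sqcup\Sigma\sqcup\Omega ,$$
and give $Z$ the measure $\mu$ equal to $dxdt$, $dsdt$ and $dx$ on its three parts. A triple of data is then a single function on $Z$. Let
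$$\mathcal D=L^q(Q)\times L^r(\Sigma)\times L^\infty(\Omega).$$
We write $d\in\mathcal D$ as $(h,w)$, with $h=d|_X$ and $w=d|_\Omega$, and we put $\|h\|_X=\|h\|_{q,Q}+\|h\|_{r,\Sigma}$. Since $q,r>2$, problem (3) with data $d$ has a weak solution, which we call $Sd$.

**Proposition 3.1** *The operator $S$ maps $\mathcal D$ into $W(0,T)\cap Y$, and there are constants $C_1,C_2$ such that*
$$\|S(h,w)\|_\infty\le\|w\|_{\infty,\Omega}+C_1\|h\|_X, \tag{4}$$
$$\|t\,S(0,w)\|_\infty\le C_2\,\|w\|_{\infty,\Omega}^{1-2/q}\,\|w\|_{2,\Omega}^{2/q}. \tag{5}$$

**Proof of Proposition 3.1.**

a) Let $y=S(h,w)$. For $k\ge\|w\|_{\infty,\Omega}$ put $z_k=(y-k)^+$. Let $Q_k$ and $\Sigma_k$ be the parts of $Q$ and $\Sigma$ where $y>k$, and set
$$\omega(k)=\mu(Q_k)^{1/\sigma}+\mu(\Sigma_k)^{1/\tau}\le\omega_*:=\mu(Q)^{1/\sigma}+\mu(\Sigma)^{1/\tau}.$$
We test the equation with $z_k$ on each interval $[0,t]$. Since $z_k(0)=0$, (F1), Hölder's inequality and (F2) give
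$$\|z_k\|_V^2\le C\int_X|h|z_k\,d\mu\le C\|z_k\|_V\|h\|_X\Big(\mu(Q_k)^{1-\frac1q-\frac1\sigma}+\mu(\Sigma_k)^{1-\frac1r-\frac1\tau}\Big).$$
The conditions on $q$ and $r$ say exactly that
$$\varepsilon:=\min\{\sigma(1-1/q),\ \tau(1-1/r)\}-2>0 .$$
As $\omega(k)\le\omega_*$, the sum in parentheses is at most $C\omega(k)^{1+\varepsilon}$. If $k'>k$, then $z_k\ge k'-k$ on $Q_{k'}$ and on $\Sigma_{k'}$. Using (F2) again, we find a constant $C_*$ such that
$$(k'-k)\,\omega(k')\le C\|z_k\|_V\le C_*\|h\|_X\,\omega(k)^{1+\varepsilon}.$$
Put $C_1=2^{1+1/\varepsilon}C_*\omega_*^\varepsilon$. Take any $b>C_1\|h\|_X$ and let $k_j=\|w\|_{\infty,\Omega}+b(1-2^{-j})$. Then $\omega(k_j)\le\omega_*2^{-j/\varepsilon}$ for all $j\ge0$, because by induction
$$\omega(k_{j+1})\le 2^{j+1}b^{-1}C_*\|h\|_X\,\omega_*^{1+\varepsilon}\,2^{-j-j/\varepsilon}\le\omega_*2^{-(j+1)/\varepsilon}.$$
Hence $y\le\|w\|_{\infty,\Omega}+b$ almost everywhere. The same holds for $-y$, and (4) follows.

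b) Let $y=S(0,w)$. Then $\|y\|_\infty\le\|w\|_{\infty,\Omega}$ by (4), and testing with $y$ gives $\|y(t)\|_{2,\Omega}\le\|w\|_{2,\Omega}$. The function $ty$ solves (3) with data $(y,0,0)$. By (4),
$$\|ty\|_\infty\le C_1\|y\|_{q,Q}\le C_1\|y\|_\infty^{1-2/q}\|y\|_{2,Q}^{2/q},$$
which proves (5).

c) Choose data $(h_n,w_n)$ as in (F3) such that $\|h_n-h\|_X\to0$, $\|w_n-w\|_{2,\Omega}\to0$, and $(w_n)$ is bounded in $L^\infty(\Omega)$. By (4) and (5), the functions $t\,S(h_n,w_n)\in C(\overline Q)$ converge uniformly to $t\,S(h,w)$. Thus $S(h,w)\in Y$. □

Let $S^*d$ be the solution of the backward problem, that is, of (3) with $-\partial/\partial t$ in place of $\partial/\partial t$ and with $p(T)=w$. By time reversal, $S^*$ maps $\mathcal D$ into $W(0,T)\cap Y^*$. From now on a state $y\in Y$ and an adjoint state $p\in Y^*$ are regarded as functions on $Z$ by the rule
$$y=(y|_Q,\ y|_\Sigma,\ y(\cdot,T)),\qquad p=(p|_Q,\ p|_\Sigma,\ p(\cdot,0)).$$
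Test the equation of $Sd$ with $S^*e$, test that of $S^*e$ with $Sd$, and subtract. With (F1) and the symmetry of $(a_{ij})$, we obtain Green's formula
$$\int_Ze\,Sd\;d\mu=\int_Zd\,S^*e\;d\mu\qquad(d,e\in\mathcal D). \tag{6}$$

### 3.2 Equations with a Lipschitz nonlinearity.

Let $M\in\mathcal D$ be nonnegative. We say that $\Psi:Z\times\mathbb R\to\mathbb R$ is *$M$-Lipschitz* if it is measurable in $\xi\in Z$, does not depend on its second argument when $\xi\in\Omega$, and satisfies, for almost every $\xi$ and all $\zeta,\zeta'\in\mathbb R$,
$$|\Psi(\xi,0)|\le M(\xi),\qquad|\Psi(\xi,\zeta)-\Psi(\xi,\zeta')|\le M(\xi)|\zeta-\zeta'| .$$
For $y\in Y$, the function $\Psi(y):\xi\mapsto\Psi(\xi,y(\xi))$ then belongs to $\mathcal D$.

**Proposition 3.2** *a) If $\Psi$ is $M$-Lipschitz, the equation $y=S\Psi(y)$ has exactly one solution in $Y$.*

*b) Let $\Psi_n$ and $\Psi$ be $M$-Lipschitz with the same $M$. Let $y_n,y$ be the corresponding solutions and $w_n,w$ their initial values. Suppose that, for almost every $\xi$, $\Psi_n(\xi,\cdot)\to\Psi(\xi,\cdot)$ pointwise. Then*
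$$\|t\,(y_n-y)\|_\infty\to0,\qquad\|y_n-y\|_\infty\le\|w_n-w\|_{\infty,\Omega}+o(1).$$

**Remark 3.1.** By time reversal, the proposition also holds for the equation $p=S^*\Psi(p)$ in $Y^*$, with the factor $T-t$ in place of $t$.

**Proof of Proposition 3.2.**

a) For $\lambda>0$ define
$$\rho(t)=\int_{\Omega\times]0,t[}M^q\,d\mu+\int_{\Gamma\times]0,t[}M^r\,d\mu,\qquad\|z\|_{(\lambda)}=\|e^{-\lambda\rho}z\|_\infty .$$
The function $\rho$ is absolutely continuous on $[0,T]$, and $\|\cdot\|_{(\lambda)}$ is an equivalent norm on $Y$. Suppose that $z\in Y$ and $|h|\le M|z|$ on $X$. By uniqueness in (F1), the value of $S(h,0)$ at time $t$ is unchanged if $h$ is replaced by $1_{[0,t]}h$. So (4) gives
$$\|S(h,0)(t)\|_{\infty,\Omega}\le C_1\|1_{[0,t]}Me^{\lambda\rho}\|_X\,\|z\|_{(\lambda)} .$$
Moreover
$$\|1_{[0,t]}Me^{\lambda\rho}\|_{q,Q}^q\le\int_0^t\rho'e^{q\lambda\rho}\le\frac{e^{q\lambda\rho(t)}}{q\lambda},$$
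and the same estimate holds on $\Sigma$ with $r$ in place of $q$. Therefore
$$\|S(h,0)\|_{(\lambda)}\le C_1\big((q\lambda)^{-1/q}+(r\lambda)^{-1/r}\big)\|z\|_{(\lambda)} .$$
We fix $\lambda$ so that the constant on the right is at most $1/2$. For every $M$-Lipschitz $\Psi$, the map $y\mapsto S\Psi(y)$ is then a contraction of ratio $1/2$ on $Y$. This proves a).

b) Put $e_n=S(0,w_n-w)$. The functions $w_n=\Psi_n|_\Omega$ are uniformly bounded and converge to $w$ almost everywhere. By (4) and (5),
$$\|e_n\|_\infty\le\|w_n-w\|_{\infty,\Omega},\qquad\|te_n\|_\infty\to0 .$$
It thus suffices to prove that $\|y_n-(y+e_n)\|_\infty\to0$. We have
$$S\Psi_n(y+e_n)-(y+e_n)=S(h_n,0),\qquad h_n=\big(\Psi_n(y+e_n)-\Psi(y)\big)\big|_X .$$
The bound $|h_n|\le M|e_n|+|\Psi_n(y)-\Psi(y)|$ shows that $h_n\to0$ almost everywhere in $X$, and that $(h_n)$ is dominated by a multiple of $M$. Hence $\|h_n\|_X\to0$. Since $y_n$ is the fixed point of a contraction of ratio $1/2$,
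$$\|y_n-(y+e_n)\|_{(\lambda)}\le2\|S(h_n,0)\|_{(\lambda)}\le2C_1\|h_n\|_X\to0 .\qquad\square$$

## 4 Proof of the minimum principles.

### 4.1 The increment of the cost.

We regard a triple of controls as one function $c=(u,v,w)\in\mathcal D$. For $\xi\in Z$, a state value $\zeta$ and a control value $\kappa$, define:

| | $\xi\in Q$ | $\xi\in\Sigma$ | $\xi\in\Omega$ |
|---|---|---|---|
| $\Phi(\xi,\zeta,\kappa)$ | $-f(\xi,\zeta,\kappa)$ | $-g(\xi,\zeta,\kappa)$ | $\kappa$ |
| $L(\xi,\zeta,\kappa)$ | $F(\xi,\zeta,\kappa)$ | $G(\xi,\zeta,\kappa)$ | $\ell(\xi,\zeta,\kappa)$ |
| $K(\xi)$ | $K_U$ | $K_V$ | $K_W$ |

The function $H(\xi,\zeta,\kappa,p)=L(\xi,\zeta,\kappa)+p\,\Phi(\xi,\zeta,\kappa)$ equals $H_Q$, $H_\Sigma$ and $H_\Omega$ on the three parts of $Z$. We usually omit the argument $\xi$. By (A2), for every $c^*\in\mathcal D$ and $R>0$ there is $M\in\mathcal D$ such that
$$|\Phi(\xi,0,\kappa)|+|\Phi'_y(\xi,\zeta,\kappa)|+|L'_y(\xi,\zeta,\kappa)|\le M(\xi)\quad\text{if }|\zeta|\le R,\ |\kappa|\le|c^*(\xi)| . \tag{7}$$

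If $y\in W(0,T)\cap L^\infty(Q)$, its trace on $\Sigma$ is bounded, so $\Phi(y,c)\in\mathcal D$ by (7). Equation (1) then reads $y=S\Phi(y,c)$, and it implies $y\in Y$. The admissible points of $(P)$ are therefore the pairs $(y,c)\in Y\times\mathcal D$ such that
$$y=S\Phi(y,c),\qquad c(\xi)\in K(\xi)\ \text{ a.e.}$$
Their cost is $J(y,c)=\int_ZL(y,c)\,d\mu$, and this integral exists by (A3) and (7).

Let $(\bar y,\bar c)$ be the optimal pair. To an admissible pair $(y,c)$ we associate
$$\Theta(\xi,p)=\int_0^1H'_y\big(\xi,\ \bar y(\xi)+\theta(y(\xi)-\bar y(\xi)),\ c(\xi),\ p\big)\,d\theta . \tag{8}$$
This function is affine in $p$, and independent of $p$ on $\Omega$. By (7) it is $M$-Lipschitz for some $M$. By Remark 3.1, the equation
$$p=S^*\Theta(p)$$
has exactly one solution $p\in Y^*$, and $p\in W(0,T)$. Following [9], we call $p$ the *intermediate adjoint state* of $(y,c)$. When $(y,c)=(\bar y,\bar c)$, this equation is (2). Its solution is the function $\bar p$ of Theorem 2.1, which thus has the required regularity.

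**Proposition 4.1** *If $(y,c)$ is admissible and $p$ is its intermediate adjoint state, then*
$$J(y,c)-J(\bar y,\bar c)=\int_Z\big\{H(\bar y,c,p)-H(\bar y,\bar c,p)\big\}\,d\mu .$$

**Proof of Proposition 4.1.** Put $d=\Phi(y,c)-\Phi(\bar y,\bar c)$, so that $y-\bar y=Sd$. By (6) and (8),
$$\int_Zp\,d\;d\mu=\int_Z\Theta(p)(y-\bar y)\,d\mu=\int_Z\big\{H(y,c,p)-H(\bar y,c,p)\big\}\,d\mu .$$
Insert this in the identity
$$J(y,c)-J(\bar y,\bar c)=\int_Z\big\{H(y,c,p)-H(\bar y,\bar c,p)\big\}\,d\mu-\int_Zp\,d\;d\mu .\qquad\square$$

### 4.2 Perturbations on small sets.

Fix $\kappa\in\mathbb R$ and let $Z(\kappa)=\{\xi\in Z\mid\kappa\in K(\xi)\}$. Let $E_1\supset E_2\supset\cdots$ be measurable subsets of $Z(\kappa)$ with $\mu(E_n)\to0$, and put
$$c_n=\kappa\ \text{ on }E_n,\qquad c_n=\bar c\ \text{ on }Z\setminus E_n .$$

**Proposition 4.2** *For all large $n$ there is $y_n$ such that $(y_n,c_n)$ is admissible, and the intermediate adjoint states $p_n$ of these pairs satisfy*
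$$\|(T-t)(p_n-\bar p)\|_\infty\to0 .$$

**Proof of Proposition 4.2.** For almost every $\xi$ we have $c_n(\xi)=\bar c(\xi)$ for all large $n$. Set
$$R=\|\bar y\|_\infty+\|\bar w\|_{\infty,\Omega}+|\kappa|+1,$$
and let $M$ be given by (7) for this $R$ and $c^*=|\bar c|+|\kappa|$.

i) Let $\pi$ be the projection of $\mathbb R$ onto $[-R,R]$. The functions
$$\Psi_n(\xi,\zeta)=\Phi(\xi,\pi(\zeta),c_n(\xi)),\qquad\Psi(\xi,\zeta)=\Phi(\xi,\pi(\zeta),\bar c(\xi))$$
satisfy the assumptions of Proposition 3.2 b), and $\bar y=S\Psi(\bar y)$. The solutions of $y_n=S\Psi_n(y_n)$ therefore converge to $\bar y$ at every point of $Z$, and
$$\|y_n\|_\infty\le\|\bar y\|_\infty+\|c_n-\bar c\|_{\infty,\Omega}+o(1)\le R-1+o(1).$$
For large $n$ we thus have $\pi(y_n)=y_n$, and $(y_n,c_n)$ is admissible.

ii) For these $n$, let $\Theta_n$ be given by (8) for the pair $(y_n,c_n)$. By (7), every $\Theta_n$ is $M$-Lipschitz, and so is $(\xi,p)\mapsto H'_y(\xi,\bar y(\xi),\bar c(\xi),p)$. For almost every $\xi$, the sequence $c_n(\xi)$ is eventually equal to $\bar c(\xi)$, and $y_n(\xi)\to\bar y(\xi)$. By (A1),
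$$\Theta_n(\xi,p)\to H'_y(\xi,\bar y(\xi),\bar c(\xi),p)\quad\text{for all }p\in\mathbb R .$$
The conclusion follows from Proposition 3.2 b) and Remark 3.1. □

### 4.3 Proof of Theorem 2.1.

Fix $\kappa\in\mathbb R$ and put
$$\Delta H=H(\bar y,\kappa,\bar p)-H(\bar y,\bar c,\bar p),\qquad\Delta\Phi=\Phi(\bar y,\kappa)-\Phi(\bar y,\bar c).$$
We claim that $\Delta H\ge0$ almost everywhere in $Z(\kappa)$.

Suppose not. Let $Z_\delta$ consist of $\Omega$ and of the points of $X$ with $t\le T-\delta$. For some $\delta\in]0,T[$, the set
$$B=\{\xi\in Z(\kappa)\cap Z_\delta\mid\Delta H(\xi)\le-\delta,\ \ |\Delta\Phi(\xi)|\le1/\delta\}$$
has positive measure. Since $\mu$ is finite and has no atoms, $B$ contains measurable sets $E_1\supset E_2\supset\cdots$ with $0<\mu(E_n)\to0$. Take $c_n,y_n,p_n$ as in Proposition 4.2. Adjoint states are evaluated at $t=0$ on $\Omega$, so $p_n\to\bar p$ uniformly on $Z_\delta$. By Proposition 4.1,
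$$J(y_n,c_n)-J(\bar y,\bar c)=\int_{E_n}\big\{\Delta H+(p_n-\bar p)\Delta\Phi\big\}\,d\mu\le\mu(E_n)\Big(-\delta+\frac1\delta\sup_{Z_\delta}|p_n-\bar p|\Big).$$
The right side is negative for large $n$. This contradicts the optimality of $(\bar y,\bar c)$ and proves the claim.

Finally, let $\Lambda\subset\mathbb R$ be a countable set containing a dense subset of each of $K_U$, $K_V$ and $K_W$. By the claim, for all $\xi$ outside a single null set,
$$H(\xi,\bar y(\xi),\bar c(\xi),\bar p(\xi))\le H(\xi,\bar y(\xi),\kappa,\bar p(\xi))\quad\text{for all }\kappa\in\Lambda\cap K(\xi).$$
Since $H$ is continuous in the control, the inequality holds for all $\kappa\in K(\xi)$. As $\bar c(\xi)\in K(\xi)$ almost everywhere, its restrictions to $Q$, $\Sigma$ and $\Omega$ are the three minimum conditions of Theorem 2.1. □
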